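# Limits to the Spectral Analysis of Minimum Residual Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual bounds for minimum residual methods are usually expressed through the spectra of $A$, $A\pm A^T$ and $A^TA$, the field of values, or the pseudospectra. All of these are determined by the singular values of the shifted matrices $A-zI$. We show that these singular values determine the worst-case GMRES residual at step $m$, up to a factor depending only on $m$ and the dimension, if and only if $m\le 2$. For every even $m\ge4$ and every $\epsilon>0$ we construct two highly nonnormal real matrices of order $n=m^2$ which share all these singular values. On one of them, GMRES in exact arithmetic reduces every initial residual by the factor $\epsilon$ in $\sqrt n$ steps. On the other, after $n/2-\sqrt n$ steps, some initial residual has not decreased at all, and the mean square residual norm for a random unit initial residual still exceeds $1/4$.

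## 1 Introduction

Much of the convergence theory of Minimal Residual (Min-Res) methods consists of bounding the residual norm by quantities obtained from eigenvalue problems. Saad [14] derived several bounds of this type. One of them states that if $A$ is real and positive definite, then

$$\|r_1\|\le\sqrt{1-4/\gamma_{min}^2}\ \|r_0\|, \tag{1}$$

where $\gamma_{min}$ is the minimum over $\omega>0$ of the largest eigenvalue of the pair $(A^TA/\omega+\omega I,\ (A+A^T)/2)$. He also observed that no single one of the spectra of $A$, $A+A^T$, $A-A^T$ and $A^TA$ explains convergence, and he expressed reservations about pseudospectra. This paper asks how good a bound can be if it may use *all of this information together*.

The weaknesses of the individual tools are well documented [2, 9, 12]. For their combination there is a positive result. Everything just listed is determined by the singular values of $A-zI$, $z\in\mathbb C$, counted with multiplicity. Two matrices for which these agree are said to have *super-identical pseudospectra*. Fortier Bourque and Ransford [5, Theorem 1.3 and its proof] showed that such matrices, of order $n$, satisfy

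$$\|p(A)\|_F=\|p(B)\|_F,\qquad \|p(A)\|\le\sqrt n\,\|p(B)\| \tag{2}$$

for every polynomial $p$; see also [7]. Ransford and Walsh [13] lowered the constant to $\sqrt{n-2}$ for $n\ge4$. Thus the norm of the best fixed residual polynomial, called the ideal GMRES bound [8], is determined within a factor $\sqrt n$. By taking powers of $p$, the degree at which it falls below $1/2$ is determined within a factor $O(\log n)$.

One might expect the worst case of GMRES itself to be determined to a similar extent. We show that it is not. At every step $m\ge3$ the ratio of the worst-case residuals of two such matrices is unbounded in a fixed dimension, even among positive definite matrices arbitrarily close to the identity. For highly nonnormal matrices the numbers of steps can be $\sqrt n$ and about $n/2$. The first count holds for every initial residual, while the second is needed even on average. At steps one and two the ratio is bounded in each dimension, so the threshold $m=3$ is exact.

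In view of (2), the examples must exploit the dependence of the GMRES polynomial on $r_0$. That this dependence matters in the worst case was discovered by Faber, Joubert, Knill and Manteuffel [3] and by Toh [15], who showed that the ratio of ideal to worst-case GMRES can be arbitrarily large. Those results compare two quantities for one matrix. Here the bad behavior must be realized by GMRES on a second matrix, without changing any singular value of any shift. Our example for $m=3$ is built around Toh's matrix. The examples with long stagnation use a different mechanism.

## 2 Basic comparison results

We first fix the notation. Coefficient matrices are real and nonsingular, norms are 2-norms unless marked otherwise, and arithmetic is exact. The $m$-th GMRES residual $r_m$ minimizes $\|p(A)r_0\|$ over the *residual polynomials*, those of degree $\le m$ with $p(0)=1$. Define

$$\psi_m(A)=\max_{\|r_0\|=1}\ \min_p\|p(A)r_0\|,\qquad \varphi_m(A)=\min_p\|p(A)\|,$$

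so that $\psi_m\le\varphi_m\le1$. The maximum may be taken over real or over complex vectors, and all results hold with either convention. For real $r_0$ nothing is gained by allowing complex polynomials. We therefore use real vectors in lower bounds for $\psi_m$ and allow complex vectors in upper bounds.

Since $\|r_m\|$ is the distance from $r_0$ to the span of $Ar_0,\ldots,A^mr_0$,

$$\psi_m(A)=\max\{|w^Tv|:\ \|v\|\le1,\ \|w\|\le1,\ w^TA^jv=0 \text{ for } 1\le j\le m\}.$$

This gives the known relation $\psi_m(A)=\psi_m(A^T)$; see [4].

### 2.1 Spectral data

The *spectral data* of $A$ are the singular values of $A-zI$, with multiplicities, as functions of $z\in\mathbb C$. They determine

$$\det\big((A-zI)^H(A-zI)+tI\big)=\det\big(A^TA-\bar zA-zA^T+(|z|^2+t)I\big).$$

A polynomial in $z$ and $\bar z$ determines its coefficients. By homogeneity, the data therefore determine

$$\det(\alpha A^TA+\beta A+\gamma A^T+\delta I)$$

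for all complex $\alpha,\beta,\gamma,\delta$. In particular they determine the four spectra named above and the number $\gamma_{min}$. They determine the field of values through the eigenvalues of $e^{i\theta}A+e^{-i\theta}A^T$, and the pseudospectra by definition.

### 2.2 One and two steps

Greenbaum and Gurvits [6] and Joubert [11] proved that $\psi_1(A)=\min_\alpha\|I-\alpha A\|$. Hence the spectral data determine $\psi_1$ exactly. In fact (1) is already optimal. For $\alpha>0$ and $0\le\rho<1$, the inequality $\|I-\alpha A\|\le\rho$ is equivalent to

$$\frac{A^TA}{\omega}+\omega I\ \le\ \frac{2}{\sqrt{1-\rho^2}}\ \frac{A+A^T}{2},\qquad \omega=\frac{\sqrt{1-\rho^2}}{\alpha},$$

so the factor in (1) equals $\psi_1(A)$.

For two steps we need a fact about locally linearly dependent matrices. Such triples were classified by Brešar and Šemrl [1]. We give a direct proof of the case required.

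**Lemma 2.1** *Let $n\ge3$ and let $\mathcal S$ be a three-dimensional space of real $n\times n$ matrices containing $I$. Then there is a real vector $v$ such that one of the maps $S\mapsto Sv$, $S\mapsto S^Tv$ is injective on $\mathcal S$.*

**Proof.** Injectivity is the nonvanishing of a polynomial expression in $v$, so we may work over $\mathbb C$. Let $I,P,Q$ be a basis, and assume that $v\wedge Pv\wedge Qv=0$ for all $v$.

We first show that $\mathcal S$ contains a nonzero matrix of rank $\le n-2$. Choose $v$ with $v,Pv$ independent, and subtract from $Q$ a combination of $I$ and $P$ so that $Qv=0$. Differentiating the assumed identity at $v$ gives $v\wedge Pv\wedge Qx=0$ for all $x$. Thus $Q$ has rank $\le2$, which suffices when $n\ge4$. When $n=3$, the projective variety $\{([S],[v]):Sv=0\}$ maps onto the plane of all $[v]$, so it has dimension $\ge2$. It also maps into the curve $\det S=0$. Some fiber of the second map has positive dimension, which gives a matrix of rank one.

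Choose the basis so that $Q$ is such a matrix, and let $\pi$ be the quotient map modulo the range of $Q$. Recall that if $Fx\wedge Gx=0$ for all $x$ and $G$ has rank $\ge2$, then $F$ is a multiple of $G$. For $x$ outside the range and the kernel of $Q$ we have $Px\in\mathrm{span}\{x,Qx\}$. By continuity $\pi Px\wedge\pi x=0$ for all $x$, so $\pi P=\alpha\pi$.

After replacing $P$ by $P-\alpha I$, the range of $P$ lies in that of $Q$, and the same inclusion gives $Px\wedge Qx=0$ for all $x$. Since $P$ is not a multiple of $Q$, the rank of $Q$ is one. Hence $P=yp^T$ and $Q=yq^T$ with $p,q$ independent. Any $v\notin\mathrm{span}\{p,q\}$ with $y^Tv\ne0$ makes $v,P^Tv,Q^Tv$ independent. ■

**Proposition 2.1** *For each $n$ there is a constant $K_n$ such that $\psi_2(A)\le K_n\psi_2(B)$ whenever $A$ and $B$ are real, nonsingular, of order $n$, and have the same spectral data.*

**Proof.** If $I,B,B^2$ are dependent, then $\varphi_2(B)=0$, and $\psi_2(A)=0$ by (2). Otherwise $n\ge3$ and they span a space as in the lemma. These spaces form a compact set. Hence there is $c_n>0$ such that each of them has a real unit vector $v$ with $\|Sv\|\ge c_n\|S\|$ for all $S\in\mathcal S$, or with $\|S^Tv\|\ge c_n\|S\|$ for all $S\in\mathcal S$. Since $\psi_2(B)=\psi_2(B^T)$, it follows that $\psi_2(B)\ge c_n\varphi_2(B)$. By (2), we may take $K_n=\sqrt n/c_n$. ■

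## 3 Krylov subspaces of dimension three and higher

We now show that no such comparison holds at any later step.

### 3.1 Use of bordered matrices

Given a real square matrix $H$, a real number $\mu$ and a parameter $s\ge2$, let

$$N_+=\begin{pmatrix}H&s^{-1}I\\0&\mu I\end{pmatrix},\qquad N_-=\begin{pmatrix}H&0\\s^{-1}I&\mu I\end{pmatrix}.$$

All our pairs have the form

$$A=I-\tau N_-,\qquad B=I-\tau N_+,\qquad 0<\tau\le 1/8. \tag{3}$$

The eigenvalues of $N_\pm$ will lie in $\{0,1,-1\}$, so $A$ and $B$ will be nonsingular.

**Lemma 3.1** *The matrices $A$ and $B$ in (3) have the same spectral data.*

**Proof.** Let $H-zI=U\Sigma V^H$ be a singular value decomposition. Then

$$\begin{pmatrix}U^H&\\&U^H\end{pmatrix}(N_+-zI)\begin{pmatrix}V&\\&U\end{pmatrix}=\begin{pmatrix}\Sigma&s^{-1}I\\0&(\mu-z)I\end{pmatrix},$$

$$\begin{pmatrix}U^H&\\&V^H\end{pmatrix}(N_--zI)\begin{pmatrix}V&\\&V\end{pmatrix}=\begin{pmatrix}\Sigma&0\\s^{-1}I&(\mu-z)I\end{pmatrix}.$$

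The right-hand sides are transposes of each other. ■

The matrix $H$ will depend on $s$, and will be designed to satisfy two conditions. The first makes GMRES fast on $B$.

**Condition (F).** *There is a constant $K$, independent of $s$, with the following property. For each complex unit vector $r$ there is a monic polynomial $f$ of degree $m$, whose other coefficients have moduli summing to at most $4$, such that $\|f(N_+)r\|\le K$.*

Such a polynomial satisfies $|f(1/\tau)|\ge\tau^{-m}(1-4\tau)\ge\tau^{-m}/2$. Using the residual polynomial $f((1-z)/\tau)/f(1/\tau)$, we obtain

$$\psi_m(B)\le2K\tau^m\qquad\text{for all } s. \tag{4}$$

The second condition makes GMRES slow on $A$ for $k\ge m$ steps.

**Condition (S).** *There are a real unit vector $x$, a real $n\times k$ matrix $Z$ with $Z^Tx=0$, and a real orthogonal projector $\Pi$, all independent of $s$, such that as $s\to\infty$:*

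*(a) $x^TN_-^jx$, $N_-^jZ$ and $\Pi N_-^j$ remain bounded for $1\le j\le k$;*

*(b) for each real $r$ with $x^Tr\ne0$, the smallest singular value $\sigma_s(r)$ of*

$$L_s(r)=Z^T[N_-r,\ N_-^2r,\ \ldots,\ N_-^kr]$$

*tends to infinity.*

**Lemma 3.2** *Assume (S), and let $A=I-\tau N_-$.*

*(i) For fixed $\tau$ and large $s$, there is a real $r_0\ne0$ for which $r_k=r_0$.*

*(ii) For fixed $\tau$ and every real unit $r_0$ with $x^Tr_0\ne0$, we have $\liminf_{s\to\infty}\|r_k\|\ge\|\Pi r_0\|$.*

*(iii) For fixed large $s$ and $1\le m\le k$, we have $\liminf_{\tau\to0}\tau^{-m}\psi_m(A)\ge\sigma_s(x)/\|Z\|$.*

**Proof.** Write $N=N_-$. For any residual polynomial of degree $\le k$,

$$p(A)=c_0I+\sum_{j=1}^kc_jN^j\qquad\text{with}\qquad c_0+\sum_{j=1}^kc_j\tau^{-j}=1. \tag{5}$$

Let $c=(c_1,\ldots,c_k)^T$.

(i) We seek $v=x+Z\xi$, with $\xi\in\mathbb R^k$, such that $v^TN^jv=\tau^{-j}\|v\|^2$ for $1\le j\le k$. These equations read $L_s(x)^T\xi=F(\xi)$, where

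$$F_j(\xi)=\tau^{-j}\|v\|^2-x^TN^jx-v^TN^jZ\xi.$$

By (a), $F$ is bounded on the unit ball uniformly for large $s$. By (b), $L_s(x)^{-T}F$ maps that ball into itself when $s$ is large. Brouwer's theorem gives a solution, and $v\ne0$ because $Z^Tx=0$. Now (5) yields $v^Tp(A)v=\|v\|^2$ for every residual polynomial. Thus $v$ is orthogonal to $Av,\ldots,A^kv$, and $r_0=v$ gives $r_k=r_0$.

(ii) Let $p$ be the GMRES polynomial. From $Z^Tr_k=c_0Z^Tr_0+L_s(r_0)c$ and (5),

$$\sigma_s(r_0)\|c\|\le\|Z\|(1+|c_0|),\qquad |c_0-1|\le\sqrt k\,\tau^{-k}\|c\|.$$

Hence $c\to0$ and $c_0\to1$ as $s\to\infty$. By (a), $\Pi r_k\to\Pi r_0$.

(iii) Take $r_0=x$, let $p$ be the GMRES polynomial of step $m$, and put $\rho=\|r_m\|$. Then $\|c\|\le\|Z\|\rho/\sigma_s(x)$. The inequality $|x^Tp(A)x|\le\rho$ then gives $|c_0|\le K'\rho$, with $K'$ independent of $\tau$. By (5),

$$1\le\rho\Big(K'+\frac{\|Z\|}{\sigma_s(x)}\sum_{j=1}^m\tau^{-j}\Big),$$

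and the result follows on letting $\tau\to0$. ■

### 3.2 Three steps

Take $\mu=-1$ and

$$H=\begin{pmatrix}1&s^{-1}&0\\0&-1&s^2\\0&0&1\end{pmatrix}.$$

Rows and columns $1,2,3,6$ of $N_+$ form the bidiagonal matrix of Toh [15], with a larger central entry.

**Lemma 3.3** *This family satisfies (F) and (S) with $n=6$, $m=k=3$ and $\operatorname{rank}\Pi=3$.*

**Proof.** Let $f(z)=c_1z+c_2z^2+c_3z^3$. The diagonal blocks of $f(N_\pm)$ are $f(H)$ and $f(-1)I$. The off-diagonal block is $s^{-1}g(H)$, where $g(z)=(f(z)-f(-1))/(z+1)$. For bounded coefficients, the only entries which can grow with $s$ are

$$f(H)_{13}=s(c_2+c_3),\qquad f(H)_{23}=s^2(c_1+c_3),\qquad s^{-1}g(H)_{23}=s(c_2-c_3). \tag{6}$$

For $c_3=1$ and a unit vector $r=(\xi_1,\ldots,\xi_6)^T$, this gives

$$f(N_+)r=s(c_2+1)\xi_3\,e_1+\big[s^2(c_1+1)\xi_3+s(c_2-1)\xi_6\big]e_2+O(1).$$

If $|\xi_3|\le1/s$, take $c_2=1$ and $c_1=-1$. Otherwise take $c_2=-1$ and $c_1=-1+2\xi_6/(s\xi_3)$. In both cases $|c_1|+|c_2|\le4$ and $f(N_+)r=O(1)$. This proves (F).

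In $f(N_-)$ the entries (6) all lie in column 3, in rows 1, 2 and 5. Take $x=e_3$ and $Z=[e_1,e_2,e_5]$, and let $\Pi$ project onto coordinates 3, 4 and 6. Then (a) holds. After the rows of $L_s(r)$ are divided by $s$, $s^2$ and $s$, the matrix converges to

$$\xi_3\begin{pmatrix}0&1&1\\1&0&1\\0&1&-1\end{pmatrix},$$

which is nonsingular when $\xi_3\ne0$. This proves (b). ■

### 3.3 Coupled shifts

To make $k$ much larger than $m$, we couple a long shift $M$ to a short shift $T$ with some very large weights. A tiny change in the low-order coefficients of a polynomial has almost no effect on $M$, but it can cancel a large vector in the space of $T$. The cancellation rests on the familiar fact that the polynomials in a Jordan block can imitate any triangular matrix on a single vector; see, e.g., [10]. We use it in the following uniform form.

Let $b_0,\ldots,b_{2\ell}$ be the standard basis of $\mathbb C^{2\ell+1}$. Define $J$ by $Jb_i=b_{i+1}$ for $i<2\ell$ and $Jb_{2\ell}=0$. The *head* of a vector consists of its coordinates $0,\ldots,\ell$, and the *tail* of the others.

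**Lemma 3.4** *For each $\eta>0$ there is $G=G(\ell,\eta)$ with the following property. Let $\hat u$ have a head of norm $\nu>0$ and a tail of norm $\le\nu$, and let $\hat y$ have zero head. Then there is a polynomial $q$ of degree $\le2\ell$, with coefficients of modulus $\le G\|\hat y\|/\nu$, such that*

$$\|q(J)\hat u-\hat y\|\le\eta\|\hat y\|.$$

**Proof.** By scaling we may assume $\nu=\|\hat y\|=1$. If the first nonzero coordinate of $\hat u$ has index $i$, then $i\le\ell$, and the vectors $q(J)\hat u$ fill $\mathrm{span}\{b_i,\ldots,b_{2\ell}\}$. So $q(J)\hat u=\hat y$ for some $q$ of degree $\le 2\ell$. The same $q$ gives an error $\le\eta$ on a neighborhood of $(\hat u,\hat y)$. The admissible pairs form a compact set, so finitely many polynomials suffice. ■

Now let $m\ge4$, and put

$$\ell=\lfloor m/2\rfloor-1,\qquad k=\ell m,\qquad n=2(k+2\ell+2). \tag{7}$$

For even $m$ this gives $n=m^2$ and $k=n/2-\sqrt n$.

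The short shift depends on a number $\Lambda\ge1$, to be chosen after $s$:

$$Tb_i=\Lambda b_{i+1}\quad(0\le i<\ell),\qquad Tb_i=s^{-1}b_{i+1}\quad(\ell\le i<2\ell),\qquad Tb_{2\ell}=0.$$

The long shift acts on $\mathbb C^{k+1}$, with standard basis $a_0,\ldots,a_k$. Let $\delta_i=1/s$ if $m$ divides $i$, and $\delta_i=1$ otherwise. With the convention that $a_i=0$ outside $0\le i\le k$, set

$$Ma_i=\frac{\delta_{i+1}}{\delta_i}\,a_{i+1},\qquad\text{so that}\qquad M^ja_i=\frac{\delta_{i+j}}{\delta_i}\,a_{i+j}.$$

The coupling is defined by

$$Ca_0=b_0,\qquad Ca_{im}=b_i+b_{\ell+i}\quad(1\le i\le\ell),\qquad Ca_i=0\quad\text{if } m\nmid i.$$

These definitions give, for all $j\ge0$,

$$T^{m-1}=0,\qquad M^ma_i=a_{i+m},\qquad \|M^j\|\le s,\qquad \|CM^j\|\le\sqrt2. \tag{8}$$

Finally take $\mu=0$ and

$$H=\begin{pmatrix}I&-sC\\0&I\end{pmatrix}\begin{pmatrix}T&0\\0&M\end{pmatrix}\begin{pmatrix}I&sC\\0&I\end{pmatrix},\qquad H^j=\begin{pmatrix}T^j&s(T^jC-CM^j)\\0&M^j\end{pmatrix}. \tag{9}$$

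The matrices $N_\pm$ are nilpotent and of size $n\times n$. Vectors of length $n$ will be partitioned as $r=(v_1,v_2,w_1,w_2)$, with $v_1,w_1$ in the space of $T$ and $v_2,w_2$ in the space of $M$.

**Lemma 3.5** *If $\Lambda=\Lambda(s)$ is large enough, then the family (9) satisfies (F).*

**Proof.** In this proof the constants implied by $O(\cdot)$ are independent of $r$, $s$ and $\Lambda$. Let $r$ be a unit vector, and define

$$u=T(v_1+sCv_2)+s^{-1}w_1+Cw_2,\qquad h=Mv_2+s^{-1}w_2.$$

For $f(z)=zg(z)$, the factorization (9) gives

$$f(N_+)r=\big(g(T)u-sCg(M)h,\ \ g(M)h,\ \ 0,\ \ 0\big). \tag{10}$$

We will take $g(z)=z^{m-1}+\Lambda^{-1}+q(z)$, where $q$ has degree $\le2\ell\le m-2$. Assume that $\Lambda\ge s^3$ and that

$$\text{the moduli of the coefficients of } q \text{ sum to at most } s^{-3}. \tag{11}$$

Then $f$ has the form required in (F). Since $\|h\|\le2s$, it follows from (8) that

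$$g(M)h=O(1),\qquad sCg(M)h=sCM^mv_2+O(1),\qquad g(T)u=\Lambda^{-1}u+q(T)u.$$

Put $\beta_i=a_{(i-1)m}^Tv_2$ for $1\le i\le\ell$. The definitions of $T$ and $C$ give

$$\Lambda^{-1}u=s\sum_{i=1}^\ell\beta_ib_i+O(1),\qquad sCM^mv_2=s\sum_{i=1}^\ell\beta_i(b_i+b_{\ell+i}).$$

The large terms in the head therefore cancel in (10). To describe what remains, write $u_i=b_i^Tu$ and let

$$y=\Lambda^{-1}\sum_{i=1}^\ell u_i\,b_{\ell+i}=s\sum_{i=1}^\ell\beta_ib_{\ell+i}+O(1).$$

Then $\|y\|=O(s)$, and

$$\|f(N_+)r\|=\|q(T)u-y\|+O(1). \tag{12}$$

If $\|y\|\le1$, we take $q=0$.

Suppose that $\|y\|>1$. We have $T=DJD^{-1}$, where $D$ is diagonal with entries $\Lambda^{i-\ell}$ for $i\le\ell$ and $s^{\ell-i}$ for $i\ge\ell$. Note that $\|D\|=1$. Let $\hat u=D^{-1}u$ and $\hat y=D^{-1}y$.

The head of $\hat u$ has norm $\nu\ge\Lambda\|y\|>\Lambda$. The tail of $u$ is $O(1)$, because the nonzero entries in the corresponding rows of $T$ equal $1/s$. Hence the tail of $\hat u$ is $O(s^\ell)$, and its norm is $\le\nu$ when $\Lambda$ is large. Also, $\hat y$ has zero head and $\|\hat y\|\le s^\ell\|y\|$.

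Lemma 3.4 with $\eta=s^{-\ell-1}$ now provides $q$ such that

$$\|q(T)u-y\|\le\|q(J)\hat u-\hat y\|\le s^{-1}\|y\|=O(1).$$

Its coefficients have modulus at most $Gs^\ell/\Lambda$, where $G$ depends only on $\ell$ and $s$. So (11) holds, for all $r$ at once, when $\Lambda$ is large enough. Condition (F) follows from (12). ■

**Lemma 3.6** *For any choice of $\Lambda(s)\ge1$, the family (9) satisfies (S) with $\operatorname{rank}\Pi=k+1$.*

**Proof.** Let $x=(0,a_0,0,0)$, and let $\Pi$ project onto the last block. For $1\le e\le k$, let column $e$ of $Z$ be

$$z_e=(0,\ a_e,\ 0,\ 0)\quad\text{if } m\nmid e,\qquad z_e=(-b_{\ell+i},\ 0,\ b_{\ell+i-1},\ 0)\quad\text{if } e=im.$$

Then $Z^Tx=0$. With $v=(v_1,v_2)$, we have for $j\ge1$

$$N_-^jr=(H^jv,\ s^{-1}H^{j-1}v). \tag{13}$$

We first verify (a). By (9) and (13), $x^TN_-^jx=0$ and $\|\Pi N_-^j\|=s^{-1}\|M^{j-1}\|\le1$. If $m\nmid e$, then $Ca_e=0$, so for $j\ge0$

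$$H^j(0,a_e)=\delta_{e+j}\,(-sCa_{e+j},\ a_{e+j}).$$

This is bounded, because $\delta_{e+j}=1/s$ whenever $Ca_{e+j}\ne0$. The vector $H^j(b_{\ell+i},0)=(T^jb_{\ell+i},0)$ has norm $\le1$. Thus $N_-^jZ$ is bounded.

For (b), consider first $m\nmid e$. Then $z_e^TN_-^jr=a_e^TM^jv_2$. If $e=im$, then $b_{\ell+i}^TT=s^{-1}b_{\ell+i-1}^T$, so all terms involving $T$ cancel between the two halves of (13). This leaves

$$z_e^TN_-^jr=s\,a_e^TM^jv_2-b_{\ell+i-1}^TCM^{j-1}v_2,$$

in which the last term is bounded by (8). In both cases,

$$z_e^TN_-^jr=\frac{a_{e-j}^Tv_2}{\delta_{e-j}}+O(1).$$

Hence entry $(e,j)$ of $s^{-1}L_s(r)$ tends to $a_{e-j}^Tv_2$ if $e-j$ is a nonnegative multiple of $m$, and to zero otherwise. The limit is lower triangular, with every diagonal entry equal to $a_0^Tv_2=x^Tr$. This proves (b). ■

### 3.4 Consequences for residual bounds

We can now combine the preceding lemmas.

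**Theorem 3.1** *Let $m\ge3$ and $0<\epsilon<1$. Let $(n,k)=(6,3)$ if $m=3$, and let $n,k$ be given by (7) otherwise. In particular, $n=m^2$ and $k=n/2-\sqrt n$ when $m$ is even.*

*(i) There are real nonsingular matrices $A,B$ of order $n$, with the same spectral data, such that*

$$\psi_m(B)\le\epsilon,\qquad \psi_k(A)=1.$$

*Moreover, if $r_0$ is uniformly distributed on the real unit sphere, then GMRES applied to $A$ satisfies $\mathbb E\|r_k\|^2>1/4$. For $m\ge4$, all eigenvalues of $A$ and $B$ equal one.*

*(ii) There is another pair of real matrices $A,B$ of order $n$, with the same spectral data, such that*

$$\|I-A\|=\|I-B\|\le\epsilon,\qquad \psi_m(B)<\epsilon\,\psi_m(A).$$

**Proof.** Use the pair (3), with the family of Section 3.2 if $m=3$ and that of Section 3.3 if $m\ge4$. The spectral data agree by Lemma 3.1, and conditions (F) and (S) hold.

For (i), first fix $\tau\le1/8$ with $2K\tau^m\le\epsilon$. By (4), $\psi_m(B)\le\epsilon$ for every $s$. By Lemma 3.2(i), $\psi_k(A)=1$ for large $s$. Lemma 3.2(ii) and Fatou's lemma give

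$$\liminf_{s\to\infty}\mathbb E\|r_k\|^2\ \ge\ \mathbb E\|\Pi r_0\|^2=\frac{\operatorname{rank}\Pi}{n}.$$

The right-hand side is $1/2$ when $m=3$. When $m\ge4$ it is $(k+1)/n$, which exceeds $1/4$ because $k>2\ell$.

For (ii), first fix $s$ so large that $\sigma_s(x)/\|Z\|>2K/\epsilon$. By (4) and Lemma 3.2(iii), both assertions hold for all small $\tau$. ■

Together with Section 2.2, this settles at which steps the spectral data can be descriptive.

**Corollary 3.1** *The ratio $\psi_m(A)/\psi_m(B)$, over real nonsingular pairs with the same spectral data and $\psi_m(B)\neq0$, is bounded in each dimension if and only if $m\le2$. The same is true if only positive definite pairs are considered.*

The theorem also limits every bound of the form $\|r_j\|\le F_j\|r_0\|$ in which $F_j$ is computed from the spectral data. If such a bound is valid for all matrices with those data, then for the matrix $B$ of part (i) it must have $F_j\ge1$ for all $j\le k$. Yet restarted GMRES($m$) on $B$ gains a factor $\epsilon$ in every cycle, from every initial residual. This bears on the question in [14] of whether convergence for all initial residuals can be established without definiteness. The matrix $B$ is indefinite, since it has the same field of values as $A$. No test based on the spectral data can establish its convergence for any restart length between $m$ and $k$.

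The Chebyshev bound of [14, Theorem 3.2] involves $r_0$, but it is affected as well. For real parameters $\alpha,\beta$ and $\hat A=\beta I-\alpha A$, it reads

$$\|r_j\|^2\le\frac{\|T_j(\hat A)r_0\|^2+\|T_{j-1}(\hat A)r_0\|^2}{T_j^2(\beta)+T_{j-1}^2(\beta)},$$

where $T_j$ now denotes the Chebyshev polynomial. If the parameters do not depend on $r_0$, the first identity in (2) shows that the right-hand side has the same mean for $A$ and for $B$. For the matrix $B$ of part (i), that mean therefore exceeds $1/4$ at every step $1\le j\le k$.

## 4 An example

The mechanism of Section 3.3 can be followed by hand when $m=4$, so that $\ell=1$ and $n=16$. Regard the $b_i$ and $a_i$ together as a basis of the space of $H$. From (9),

$$Ha_0=s\Lambda b_1+sa_1,\qquad H^2a_0=\Lambda b_2+sa_2,\qquad H^3a_0=sa_3,\qquad H^4a_0=a_4-s(b_1+b_2).$$

The large part of $H^4a_0$ can be removed with tiny multiples of $Ha_0$ and $H^2a_0$. Indeed, for $f(z)=z^4+(s/\Lambda)z^2+z/\Lambda$,

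$$f(H)a_0=a_4+\frac{s^2}{\Lambda}a_2+\frac{s}{\Lambda}a_1.$$

The lower half of $f(N_+)x$ is zero, so $\|f(N_+)x\|\to1$ as $\Lambda\to\infty$. The lower half of $f(N_-)x$, however, is

$$s\,b_1+a_3+\frac{s}{\Lambda}a_1+\frac{1}{s\Lambda}a_0,$$

which has norm greater than $s$. When the block $s^{-1}I$ is moved below the diagonal, the correction which cancels $sb_2$ in the upper half creates $sb_1$ in the lower half. By Lemma 3.1, the spectral data do not change under this move.

## 5 Conclusion

The singular values of the shifted matrices $A-zI$ determine the worst case of one Min-Res step exactly, and that of two steps within a factor depending on the dimension. From the third step on they give no such control, although they still determine the norm of every polynomial in $A$ within a factor $\sqrt n$. For $n=m^2$ with $m\ge4$ even, they cannot distinguish convergence to a prescribed accuracy in $\sqrt n$ steps, for all initial residuals, from complete stagnation of some initial residual during $n/2-\sqrt n$ steps.

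The stagnating examples have very large norms, and in the well-conditioned examples of Theorem 3.1(ii) both residuals are small. The results thus limit what general theorems can assert, and do not describe typical computations. We have not determined whether the delay from $m$ to about $m^2/2$ steps is the longest possible in a dimension independent of $\epsilon$.
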